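# Projected Forward Gradient Tickets for Space-Optimal Certified Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the storage that certified unlearning needs for smooth, strongly convex losses with Lipschitz Hessian in the ticketed model. In this model the server keeps $M$ bits, and each of $n$ users keeps a $t$-bit ticket that is handed back with a deletion request. Existing Newton-type methods store a $d\times d$ Hessian or one $d$-dimensional vector per user. We instead store projected forward gradients of each user's influence, with every directional derivative rounded to one bit. The rounding makes their average nearly Gaussian with a known covariance, so the estimation noise also serves as the noise that certifies deletion. For $m=rn$ deletions and records of $b\ge d$ bits, we prove that the minimax excess risk is

$$\frac1n+r^2+\frac{r^2d}{mt+rM+M/d}\,\min\Big\{1,\frac bM\Big\}$$

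up to logarithmic factors, whenever $M/d$ and $t$ are at least polylogarithmic. In particular, for $n\ge d^2$, polylogarithmic tickets and $\tilde O(d)$ central bits match retraining from scratch.

## I. Introduction

Machine unlearning removes the effect of some training records after training has ended [1]. The removal is *certified* if the updated model is statistically indistinguishable from one trained without those records [2], [3]. Retraining achieves this, but it requires keeping the whole dataset. A basic question is therefore how much must be stored.

For convex losses in dimension $d$, the standard method is a Newton step followed by Gaussian noise. Sekhari et al. [4] store a Hessian and tolerate about $n/d^{1/4}$ deletions out of $n$ at constant excess risk. They ask whether this dependence can be improved. The method of [5] also stores a Hessian, while Qiao et al. [6] store one $d$-dimensional vector for every record. Tight bounds are known at two extremes: for methods that rely on differential privacy alone [7], and for methods with no storage limit [8].

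Ghazi et al. [9] introduced the *ticketed* model, in which each user holds a short string and returns it when asking to be deleted. Their work and that of Cherapanamjeri et al. [10] study its space complexity for binary hypothesis classes. For convex learning, the method of [6] amounts to tickets of $d$ numbers. We know of no earlier result on shorter tickets and no lower bound in this setting. This paper determines the optimal trade-off between ticket length, central memory and risk.

Our tool comes from memory-efficient differentiation [11], [12].

**Definition 1 (Projected forward gradient).** If a function has gradient $x\in\mathbb R^d$ at a point, its *Projected-FG* along $u\sim\mathcal N(0,I_d)$ is $\langle x,u\rangle u$. □

Rostami and Kia [13] use this estimator to save memory in the Frank-Wolfe algorithm, and they control its variance by averaging many Projected-FG directions. The same idea suits unlearning. A record's influence on the model is a gradient, and one Projected-FG of it is described by one scalar. However, the plain estimator has covariance $\|x\|^2I+xx^\top$, so its noise depends on the record that should be forgotten.

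We remove this dependence by rounding each directional derivative to a random bit. We then reduce the variance with a control variate. Finally, we prove that no ticketed scheme does better by more than logarithmic factors.

Several ingredients are borrowed. The one-bit rounding is rejection sampling with shared randomness, as in [14] and the one-bit private protocols of [15]. A Newton step with a subsample's Hessian is standard in distributed estimation [16]. The use of subsamples that a deletion is likely to miss follows [17], [18]. We eliminate shared randomness by Newman's argument [19].

## II. Objective Statement

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on a set $\mathcal Z$. The goal is to minimize $F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z)$ over $\mathbb R^d$. Its minimizer is $\theta^\star$. For any dataset $S'$, write $F_{S'}$ for the average loss and $\hat\theta(S')$ for its minimizer.

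**Assumption 1 (Record size).** $|\mathcal Z|\le 2^b$, where $b\ge d\ge2$.

**Assumption 2 (Regularity of the loss).** There is a constant $\kappa\ge2$ such that, for every $z$,

- $\kappa^{-1}I\preceq\nabla^2f(\cdot,z)\preceq\kappa I$;
- $\nabla^2f(\cdot,z)$ is $\kappa$-Lipschitz in operator norm;
- $\|\nabla f(0,z)\|\le\kappa$.

This is the strongly convex setting of [4], with global Lipschitz continuity replaced by conditions that can hold on all of $\mathbb R^d$. All minimizers have norm at most $\kappa^2$. On the ball of radius $\kappa^2+1$, gradients have norm at most $G=\kappa^3+2\kappa$.

Fix $1\le m\le n/2$ and $0<\delta\le1/4$, and put $r=m/n$.

**Definition 2 (Ticketed scheme, after [9], [10]).** A scheme has three randomized parts.

- A *learning rule* $\mathcal A$ maps a dataset to a model.
- An *encoder* maps $S$ to a central state of $M$ bits and to $n$ tickets of $t$ bits each.
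- An *unlearner* receives the central state and a request $U\subseteq[n]$ with $|U|\le m$. It also receives the index, record and ticket of each $i\in U$. It returns a model $\theta_U$.

The initial model is $\theta_\emptyset$. Everything the server retains counts toward $M$. The scheme is *$(\varepsilon,\delta)$-certified* if, for every $S$, $U$ and event $E$,

$$\Pr[\theta_U\in E]\le e^\varepsilon\Pr[\mathcal A(S\setminus U)\in E]+\delta,$$

and the same holds with the two models exchanged. □

Schemes certified in the sense of [4] are included: let $\mathcal A$ train and then process the empty request. As in [4], the risk is measured at the worst request:

$$\mathcal R=\sup_{\mathcal D}\ \mathbb E\max_{|U|\le m}\big[F(\theta_U)-F(\theta^\star)\big].$$

Our objective is to show that the best achievable risk, for the worst loss satisfying the assumptions, is

$$\Phi=\frac1n+r^2+\frac{r^2d\,\psi}{W},\qquad W=mt+rM+\frac Md,\qquad\psi=\min\Big\{1,\frac bM\Big\},\tag{1}$$

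up to logarithmic factors.

Below, $C$ and $c$ are positive constants that depend only on $\kappa$. We set $L=\lceil C_1\log(ndb/\delta)\rceil$, where $C_1$ is a sufficiently large such constant. A tilde on asymptotic notation hides powers of $L$. The symbol $\lfloor\cdot\rceil$ denotes rounding to the grid of mesh $1/(n\sqrt d)$, which moves a vector by at most $1/n$.

Two auxiliary results underlie the algorithms.

**Lemma II.1 (Averaged one-bit Projected-FG is nearly Gaussian).** *Let $\|x\|\le\rho$, $\tau=2\rho\sqrt L$ and $k\ge L$. For $j=1,\dots,24k$, independently draw $u_j\sim\mathcal N(0,I_d)$ and a bit $\beta_j$ with*

$$\Pr[\beta_j=1\mid u_j]=\min\{1,\exp(\langle x,u_j\rangle/\tau-1)\}.$$

*Let $\xi$ be $\tau$ times the average of the first $k$ directions with $\beta_j=1$, or zero if there are fewer than $k$. Then the law of $\xi$ is within total variation distance $(k+1)e^{-L}$ of $\mathcal N(x,\frac{\tau^2}kI_d)$.* □

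To first order, $\mathbb E[\beta_j\mid u_j]\,u_j$ equals $e^{-1}(u_j+\langle x,u_j\rangle u_j/\tau)$. Thus the signal in $\xi$ is an average of Projected-FGs. Given the directions, $24k$ bits determine $\xi$.

A *pilot* of a dataset $S'$ is a list of $s=\lfloor n/(2m)\rfloor$ indices drawn independently and uniformly from $S'$. Let $\theta_0$ be the rounded minimizer of the pilot's average loss. Let $P$ be the inverse of the Hessian of that loss at $\theta_0$.

**Lemma II.2 (Accuracy of one pilot Newton step).** *Fix $S$ and $|U|\le m$, and let $S'=S\setminus U$. With probability at least $1-6de^{-L}$ over a pilot of $S'$,*

$$\|\theta_0-P\nabla F_{S'}(\theta_0)-\hat\theta(S)\|\le CLr.\qquad\square$$

Both of our schemes use the learning rule

$$\mathcal A(S')=\big\lfloor\theta_0-P\nabla F_{S'}(\theta_0)+\mathcal N(0,\sigma^2I_d)\big\rceil,\tag{2}$$

where $\sigma$ does not depend on the data. Given the pilot, the mean before rounding is exactly linear in the records' gradients. No Taylor remainder has to be hidden by noise. All proofs appear in the appendix.

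## III. Unlearning with Projected Forward Gradient Tickets

Write $g_i=\nabla f(\theta_0,z_i)$. The influence of record $i$ in (2) is $Pg_i$, which is the gradient of $y\mapsto f(\theta_0+Py,z_i)$ at $y=0$. Each number $\langle Pg_i,u\rangle$ is therefore one forward-mode derivative. Algorithm 1 writes one-bit roundings of these numbers on ticket $i$.

> **Algorithm 1: Projected-FG tickets**
>
> **Parameters:** $k=\lfloor t/(24L)\rfloor$, $\rho=\kappa G$ and $\tau=2\rho\sqrt L$. The variance $\sigma^2$ is twice the largest possible $v$ in step 5, and $D=C(Lr+\sigma\sqrt{dL})$.
>
> **Shared randomness:** $L$ independent pilots of $S$, and $24k$ independent directions for each pair of a pilot and a user.
>
> **Encoder**
>
> 1. Store $\theta^c=\lfloor\hat\theta(S)\rceil$.
> 2. For each pilot, store $\theta_0$, and store $V=\sum_{i=1}^nPg_i$ to accuracy $\delta\sigma/8$.
> 3. For each pilot, write on ticket $i$ the bits of Lemma II.1 for $x_i=Pg_i$.
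>
> **Unlearner**
>
> 4. Select the first pilot that contains no index of $U$.
> 5. Decode $\xi_i$ for each $i\in U$. Set $\xi=\sum_{i\in U}\xi_i$ and $v=|U|\tau^2/(k(n-|U|)^2)$.
> 6. Compute $\theta=\big\lfloor\theta_0-\frac{V-\xi}{n-|U|}+\mathcal N(0,(\sigma^2-v)I_d)\big\rceil$.
> 7. Return $\theta^c$ if step 4 found no pilot or if $\|\theta-\theta^c\|>D$. Otherwise return $\theta$.

The next lemma isolates what is required of step 5.

**Lemma III.1 (A Gaussian estimate yields a certificate).** *Suppose that $e^{-L}\le\sigma\le e^L$. Suppose also that, for every $S$, $U$ and choice of pilots, the law of $\xi/(n-|U|)$ is within total variation distance $\delta/8$ of*

$$\mathcal N\Big(\frac{\sum_{i\in U}Pg_i}{n-|U|},\,vI_d\Big),\qquad v\le\sigma^2/2.$$

*Then the scheme is $(0,\delta)$-certified for the rule (2), and*

$$\mathcal R\le C\big(1/n+L^2r^2+Ld\sigma^2\big).$$

*Steps 1 and 2 store $O(dL^2)$ bits. The same guarantees hold with the shared randomness replaced by a stored seed of $O(dL)$ bits.* □

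**Theorem III.1 (Risk bound of Algorithm 1).** *Let Assumptions 1 and 2 hold, and let $t\ge CL^2$. Algorithm 1 gives a $(0,\delta)$-certified scheme with $O(dL^2)$ central bits and*

$$\mathcal R\le CL^3\Big(\frac1n+r^2+\frac{r^2d}{mt}\Big).\qquad\square$$

The last term decays with $mt$ because different users have independent directions. A request of size $m$ thus supplies $mk$ independent Projected-FGs.

## IV. Variance-Reduced Unlearning with Projected Forward Gradient

The last term in Theorem III.1 is the variance of the Projected-FG estimator. A larger central memory can reduce it in two ways. It can hold additional directions, and it can hold a few records that predict most of $Pg_i$.

**Lemma IV.1 (A control variate from $h$ records).** *For every pilot and every $h\ge1$, there is a list of $h$ pilot records whose average Hessian at $\theta_0$ has an inverse $\tilde P$ with*

$$\|P-\tilde P\|\le C\sqrt{L/(h+1)}.$$

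*The bound also holds for $h=0$ with $\tilde P=0$.* □

> **Algorithm 2: Variance-reduced Projected-FG tickets**
>
> Run Algorithm 1 with the following changes. For each pilot, store centrally the $h=\lfloor M/(4Lb)\rfloor$ records of Lemma IV.1. Put $x_i=(P-\tilde P)g_i$, and let $\rho=C\sqrt{L/(h+1)}$ bound $\|x_i\|$.
>
> In step 5, let $\xi$ be $\tilde P\sum_{i\in U}g_i$ plus an estimate of $\sum_{i\in U}x_i$. The estimate depends on which term of $W$ is largest.
>
> **(a) $mt$ is largest.** Encode and decode the $x_i$ as in Algorithm 1.
>
> **(b) $rM$ is largest.** Do the same with $k=\lfloor M/(96Ln)\rfloor$, but keep every user's bits in the central state.
>
> **(c) $M/d$ is largest.** Let $k=\lfloor M/(CL^2d)\rfloor$. For each pilot, draw $24k$ shared directions $u_j$ and store the tangents $y_j=(P-\tilde P)u_j$. On a request, apply Lemma II.1 to $x=\sum_{i\in U}x_i$ with norm bound $m\rho$, using $\langle x,u_j\rangle=\langle\sum_{i\in U}g_i,y_j\rangle$. Here $\tau=2m\rho\sqrt L$ and $v=\tau^2/(k(n-|U|)^2)$.

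**Theorem IV.1 (Risk bound of Algorithm 2).** *Let Assumptions 1 and 2 hold, and let $M\ge CL^3d$ and $t\ge CL^2$. Algorithm 2 gives a $(0,\delta)$-certified scheme with budgets $(M,t)$ and $\mathcal R\le CL^6\,\Phi$.* □

The next theorem shows that this is optimal among all schemes, whatever they store.

**Theorem IV.2 (Matching lower bound).** *Let $b\ge d\ge2$, $M\ge d$, $t\ge0$, $\varepsilon\le1$ and $\delta\le1/4$. There is a quadratic loss satisfying Assumptions 1 and 2 with $\kappa=2$ for which every $(\varepsilon,\delta)$-certified scheme has $\mathcal R\ge c\,\Phi$. This holds even if shared randomness is free and the request must be chosen from $S$ alone.* □

The proof plants $K$ groups of users, each carrying a secret sign. An accurate model reveals most of these signs, while a certified model must hide the sign of a deleted group. The unlearner must therefore move the model along a direction determined by the retained records. Its storage gives it only weak correlation with that direction, so the move must be long.

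## V. Evaluation of the Trade-off

We evaluate (1) analytically in three cases. The benchmark is $1/n+r^2$, the risk of retraining (see [8]).

**Ticket length.** Let $n\ge d$ and $M=\tilde\Theta(d)$. The shortest tickets that match the benchmark up to logarithmic factors have

$$t=\tilde\Theta\Big(1+\frac{md}{n+m^2}\Big)$$

bits. The fraction is at most $d/(2\sqrt n)$, compared with $d$ numbers per user in [6]. For $n\ge d^2$, polylogarithmic tickets suffice for every $m\le n/2$.

**Tickets against central memory.** Take $n=d^2$, $m=d$ and $b=\tilde\Theta(d)$.

| Central bits | Ticket bits | Minimax risk |
|---|---|---|
| unlimited | any | $\tilde\Theta(d^{-2})$ |
| $\tilde O(d)$ | $0$ | $\tilde\Omega(d^{-1})$ |
| $CL^3d$ | $CL^2$ | $\tilde\Theta(d^{-2})$ |

Without tickets, matching the benchmark here requires $\tilde\Omega(d^{3/2})$ central bits. If $b\ge d^2$ instead, it requires $\tilde\Omega(d^2)$ bits.

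**Deletion capacity.** Since $W\ge rM\ge rd$, we have $\Phi\le3r$. Hence $\tilde\Omega(n)$ deletions are possible at constant risk, with $\tilde O(d)$ central bits and polylogarithmic tickets. For this class of losses, the factor $d^{1/4}$ of [4] is absent in the ticketed model.

## VI. Conclusion

We determined the minimax risk of ticketed certified unlearning, up to logarithmic factors, jointly in the sample size, request size, dimension, record size, central memory and ticket length. Averaged one-bit Projected-FGs attain it.

The certificate has the usual scope. It covers the model returned for one request that is fixed independently of the scheme's randomness, and it does not cover the stored state. The algorithms are explicit when randomness is shared, but the short seed is obtained nonconstructively. We have not treated adaptive requests, losses that are not strongly convex, or the optimal dependence on $\kappa$.

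## Appendix

We use the matrix Hoeffding inequality [20]. If $X_1,\dots,X_s$ are independent, centered, symmetric $p\times p$ matrices with $\|X_i\|\le a$, then

$$\Pr\Big[\Big\|\frac1s\sum_iX_i\Big\|\ge a\sqrt{8L/s}\Big]\le2pe^{-L}.\tag{3}$$

For a matrix or column vector $A$, put $J(A)=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}$. Since $\|J(A)\|=\|A\|$, inequality (3) also applies to vectors in $\mathbb R^d$, with $p=d+1$.

**Proof of Lemma II.1.** Let $\mu=x/\tau$, so that $\|\mu\|^2\le1/(4L)$. Let $\varphi$ be the standard Gaussian density. Then

$$\varphi(u)\min\{1,e^{\langle\mu,u\rangle-1}\}=e^{\|\mu\|^2/2-1}\,\varphi(u-\mu)\,w(u),\qquad w(u)=\min\{1,e^{1-\langle\mu,u\rangle}\}.$$

Under $\mathcal N(\mu,I)$, the event $w(u)<1$ is the event $\langle\mu,u\rangle>1$. Its probability is at most

$$\exp\Big(-\frac{(1-\|\mu\|^2)^2}{2\|\mu\|^2}\Big)\le e^{-L}.$$

Hence $Z=\int\varphi(u-\mu)w(u)\,du$ lies in $[1-e^{-L},1]$. An accepted direction has density $\varphi(u-\mu)w(u)/Z$. Its overlap with $\mathcal N(\mu,I)$ is at least $Z$, so the two laws are within total variation distance $e^{-L}$.

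Each direction is accepted with probability at least $Z/e\ge1/3$. By the Chernoff bound, fewer than $k$ of the $24k$ directions are accepted with probability at most $e^{-k}\le e^{-L}$. Given the bits, the accepted directions are i.i.d. Finally, $\tau$ times the average of $k$ independent draws from $\mathcal N(\mu,I)$ has law $\mathcal N(x,\tau^2I/k)$. ∎

**Proof of Lemma II.2.** Let $\theta'=\hat\theta(S')$, and let $F_0$ be the pilot's average loss. By (3), with probability at least $1-6de^{-L}$,

$$\|\nabla F_0(\theta')\|\le C\sqrt{L/s},\qquad\|\nabla^2F_0(\theta')-\nabla^2F_{S'}(\theta')\|\le C\sqrt{L/s}.$$

Strong convexity and the rounding bound give $\|\theta_0-\theta'\|\le C\sqrt{L/s}$.

Write $\nabla F_{S'}(\theta_0)=\bar H(\theta_0-\theta')$, where $\bar H$ averages $\nabla^2F_{S'}$ over the segment from $\theta'$ to $\theta_0$. The Hessians are Lipschitz, so $\|P^{-1}-\bar H\|\le C\sqrt{L/s}$. Therefore

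$$\|\theta_0-P\nabla F_{S'}(\theta_0)-\theta'\|=\|P(P^{-1}-\bar H)(\theta_0-\theta')\|\le CL/s,$$

and $1/s\le4r$. Since $\nabla F_S(\hat\theta(S))=0$, we also have

$$\|\theta'-\hat\theta(S)\|\le\kappa\|\nabla F_{S'}(\hat\theta(S))\|\le\frac{\kappa G|U|}{n-|U|}\le2\kappa Gr.\qquad∎$$

**Proof of Lemma III.1.**

*Certificate.* Fix $S$ and $U$. Each pilot meets $U$ with probability at most $sr\le1/2$. Thus step 4 fails with probability at most $2^{-L}$. Given that it succeeds, the selected pilot is distributed exactly as a pilot of $S\setminus U$.

Condition on the pilots. Suppose that $V$ were exact and that $\xi$ had the stated Gaussian law. Before rounding, step 6 would then produce a Gaussian with covariance $\sigma^2I$ and mean

$$\theta_0-\frac{\sum_{i\notin U}Pg_i}{n-|U|}=\theta_0-P\nabla F_{S\setminus U}(\theta_0),$$

as in (2). The actual law of $\xi$ costs $\delta/8$ in total variation. The error in $V$ costs at most another $\delta/8$, because the fresh noise has variance at least $\sigma^2/2$.

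A standard Gaussian vector has norm at most $\sqrt d+\sqrt{2L}$, except with probability $e^{-L}$. With Lemma II.2, this shows that $\mathcal A(S\setminus U)$ lies within $D$ of $\theta^c$, except with probability $(6d+1)e^{-L}$. The distance between the laws of $\theta_U$ and $\mathcal A(S\setminus U)$ is therefore at most

$$2^{-L}+\delta/4+(6d+1)e^{-L}\le\delta/2.$$

*Risk.* Step 7 ensures $\|\theta_U-\hat\theta(S)\|\le D+1/n$ for every request and every random outcome. Moreover,

$$\mathbb E\|\hat\theta(S)-\theta^\star\|^2\le\kappa^2\,\mathbb E\|\nabla F_S(\theta^\star)\|^2\le\kappa^2G^2/n.$$

The risk bound follows from $F(\theta)-F(\theta^\star)\le\frac\kappa2\|\theta-\theta^\star\|^2$.

*Storage.* Steps 1 and 2 store $2L+1$ vectors, each with $O(L)$ bits per coordinate.

All outputs lie in a fixed set $\mathcal G$ of $2^{O(dL)}$ grid points. Draw $N=\lceil4(bn+n+|\mathcal G|+1)/\delta^2\rceil$ independent copies of the shared randomness. Fix $S$, $U$ and $E\subseteq\mathcal G$. By Hoeffding's inequality, the average of $\Pr[\theta_U\in E]$ over these copies exceeds its expectation by more than $\delta/2$ with probability at most $e^{-N\delta^2/2}$.

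There are at most $2^{bn+n+|\mathcal G|}$ triples $(S,U,E)$, so some list of copies works for all of them. Fix this list as part of the scheme. The encoder picks a uniform element and stores its index, using $O(dL)$ bits. The total variation distance is now at most $\delta$. The risk bound is unchanged because step 7 holds for every outcome. ∎

**Proof of Theorem III.1.** We may reduce $t$ to at most $CL^2d$, since the last term of the bound is then already below $r^2$. A ticket holds $24kL\le t$ bits, and $k\ge L$.

Given the pilots, the $\xi_i$ are independent. Lemma II.1 verifies the Gaussian hypothesis of Lemma III.1 with error $m(k+1)e^{-L}\le\delta/8$. Also,

$$\sigma^2=\frac{2m\tau^2}{k(n-m)^2}\le\frac{CL^2r^2}{mt},$$

and $e^{-L}\le\sigma\le e^L$ when $C_1$ is large. Lemma III.1 gives the result. ∎

**Proof of Lemma IV.1.** Sample $h$ pilot records with replacement. By (3), with positive probability their average Hessian $\tilde P^{-1}$ is within $C\sqrt{L/h}$ of $P^{-1}$. For such a sample,

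$$\|P-\tilde P\|=\|P(\tilde P^{-1}-P^{-1})\tilde P\|\le\kappa^2\|\tilde P^{-1}-P^{-1}\|.$$

For $h=0$, use $\|P\|\le\kappa$. ∎

**Proof of Theorem IV.1.** We may reduce $M$ to at most $CL^3d^2$ and $t$ to at most $CL^2d$. If either reduction takes effect, then $W\ge d$ afterwards, so $\Phi$ at most doubles. Now $k$ and $h$ are bounded by polynomials in $d$ and $L$. For large $C_1$, this gives $e^{-L}\le\rho,\sigma\le e^L$ and $50mke^{-L}\le\delta/8$.

The stored records use $Lhb\le M/4$ bits. They determine $\tilde P$, so the unlearner computes $\tilde P\sum_{i\in U}g_i$ exactly. Since $1/(h+1)\le4L\psi$,

$$\rho^2\le CL^2\psi.\tag{4}$$

*Cases (a) and (b).* In (a), the bits fit on the tickets. In (b), they use $24kLn\le M/4$ central bits, and $M/n\ge t$ ensures $k\ge L$. In both cases, Lemma II.1 gives the Gaussian hypothesis as in the proof of Theorem III.1. Since $mk\ge cW/L$,

$$v\le\frac{16L\rho^2r^2}{mk}\le\frac{CL^2\rho^2r^2}W.$$

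*Case (c).* The formula for $\langle x,u_j\rangle$ holds because $P-\tilde P$ is symmetric. By Markov's inequality, $\|y_j\|\le2\kappa\sqrt d\,e^L$ except with probability $e^{-L}$. Store each tangent that meets this bound to accuracy $e^{-L}\tau/(mG)$, and store zero otherwise. This takes $O(dL)$ bits per tangent and at most $M/4$ bits in total.

The acceptance probability is $(1/\tau)$-Lipschitz in the directional derivative. Each bit can therefore be coupled to its exact version, with failure probability at most $2e^{-L}$. Since $k\ge L$, Lemma II.1 gives the Gaussian hypothesis with error at most $(49k+1)e^{-L}\le\delta/8$. Since $k\ge cW/L^2$,

$$v\le\frac{16L\rho^2r^2}k\le\frac{CL^3\rho^2r^2}W.$$

In every case, (4) gives $\sigma^2\le CL^5r^2\psi/W$. The storage required by Lemma III.1 fits in the remaining $M/2$ bits, and that lemma yields $\mathcal R\le CL^6\Phi$. ∎

The lower bound uses a family of matrices in which only a few members can correlate with any one guess of their columns.

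**Lemma A.1 (Matrices with unpredictable columns).** *There is an absolute constant $C_0\ge1$ with the following property. Let $1\le K\le d/2$, $p=d-K$ and $B\ge d/2$ be integers. There are matrices $A_w\in\mathbb R^{p\times K}$, indexed by $w\in\{0,1\}^B$, with unit columns and $\|A_w\|\le C_0$. For any $v_1,\dots,v_K$ in the unit ball of $\mathbb R^p$, fewer than $K$ indices $w$ satisfy*

$$\frac1K\sum_{j=1}^K|\langle A_we_j,v_j\rangle|>C_0\sqrt{\frac B{Kd}}.\tag{5}$$

**Proof.** Draw $2^{B+1}$ matrices with independent uniform entries $\pm1/\sqrt p$. A $p\times K$ matrix of independent signs has expected norm $O(\sqrt p+\sqrt K)$ [21]. For large $C_0$, Markov's inequality shows that, with probability at least $3/4$, at least half of the matrices have norm at most $C_0$.

Fix $K$ distinct indices $w$ and a diagonal sign matrix $\Sigma_w$ for each. Put $Y=\sum_wA_w\Sigma_w$. The $pK$ entries of $Y$ are independent and sub-Gaussian with variance proxy $K/p$. Hence $\mathbb E\exp(p\|Y\|_F^2/(4K))\le2^{pK/2}$, and

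$$\Pr\big[\|Y\|_F^2>(4K/p)(pK+u)\big]\le e^{-u}.$$

There are at most $2^{K(B+1+K)}$ choices of indices and signs. Take $u=K(B+1+K)+2$. With probability at least $3/4$, every choice satisfies $\|Y\|_F\le C'K\sqrt{B/d}$, for an absolute constant $C'$.

Fix an outcome with both properties, and keep $2^B$ matrices of norm at most $C_0$. Suppose that $K$ of them satisfied (5). Choosing the signs to match the inner products would give

$$C_0K\sqrt{KB/d}<\sum_j\langle Ye_j,v_j\rangle\le\sqrt K\,\|Y\|_F\le C'K\sqrt{KB/d}.$$

This is impossible when $C_0\ge C'$. ∎

**Proof of Theorem IV.2.** It suffices to treat each term of $\Phi$ separately and then use the loss constructed for the largest one. Put $\alpha^2=4\mathcal R$. By strong convexity, for every $\mathcal D$ and every request of size at most $m$ chosen from $S$,

$$\mathbb E\|\theta_U-\theta^\star\|^2\le\alpha^2.\tag{6}$$

Suppose that two datasets agree outside $U$, and let $\mathbb P_+$ and $\mathbb P_-$ be the corresponding laws of $\theta_U$. Both are compared with the same law $\mathcal A(S\setminus U)$. Therefore, for every event $E$,

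$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge e^{-\varepsilon}(1-2\delta)\ge\frac1{2e}.\tag{7}$$

*Step 1: the first two terms.* These arguments are standard. Let $f(\theta,z)=\frac12\|\theta\|^2-z\langle e_1,\theta\rangle$ with $z\in\{-1,0,1\}$.

The two distributions on $\{\pm1\}$ with means $\pm1/(4\sqrt n)$ have $n$-fold products within total variation distance $1/2$, by Pinsker's inequality. Hence $\alpha^2\ge c/n$.

Next, for a sign $\omega$, let $z=\omega$ with probability $r/2$ and $z=0$ otherwise. With probability at least $1/2$, there are at most $m$ nonzero records. Deleting them leaves a dataset that does not depend on $\omega$. Since $\theta^\star=\omega re_1/2$, inequality (7) gives $\alpha^2\ge cr^2$.

*Step 2: the hard instance.* If $d<2000$ or $mt>M$, the third term of $\Phi$ is $O(r^2)$. Assume neither holds, and set

$$K=\Big\lfloor\min\Big\{\frac d2,\frac1r,\frac M{mt}\Big\}\Big\rfloor,\qquad B=\min\{b-2,M\},\qquad Q=\Big\lceil\frac{2000M}B\Big\rceil,$$

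where $M/0=\infty$. Then $K\ge1$, $B\ge d/2$, and

$$Kmt\le M,\qquad\frac MK\le4W,\qquad\frac BM\ge\frac\psi2,\qquad Q\le\frac{2001M}B.\tag{8}$$

Take the matrices of Lemma A.1. Write $\theta=(x,y)\in\mathbb R^K\times\mathbb R^p$, and put $\gamma=1/(12C_0^2)$. There are three kinds of records.

| Record | Loss |
|---|---|
| $(w,\chi)\in\{0,1\}^B\times\{\pm1\}$ | $\frac12\lVert\theta\rVert^2-2\gamma\chi\langle y,A_wx\rangle$ |
| $(j,\omega)\in[K]\times\{\pm1\}$ | $\frac12\lVert\theta\rVert^2-\omega x_j$ |
| null | $\frac12\lVert\theta\rVert^2$ |

There are $2^{B+1}+2K+1\le2^b$ records, and Assumption 2 holds with $\kappa=2$.

Draw $w_1,\dots,w_Q$, $\chi_1,\dots,\chi_Q$ and $\omega_1,\dots,\omega_K$ independently and uniformly. Given these values, a sample from $\mathcal D$ first draws a *type*:

- slot $q\in[Q]$, with probability $1/(2Q)$ each, yields the record $(w_q,\chi_q)$;
- group $j\in[K]$, with probability $r/2$ each, yields the record $(j,\omega_j)$;
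- the remaining probability yields the null record.

The population minimizer is

$$\theta^\star=\frac r2H^{-1}(\omega,0),\qquad H=I-\frac\gamma Q\sum_{q=1}^Q\chi_qJ(A_{w_q}).$$

Let $U_j$ be the set of samples in group $j$ if there are at most $m$ of them, and the empty set otherwise. Run the encoder once, and compute $\theta_\emptyset,\theta_{U_1},\dots,\theta_{U_K}$ from that run. Finally, draw $j\in[K]$ and $q\in[Q]$ uniformly and independently of everything else. Define the unit vectors

$$a=(0,A_{w_q}e_j),\qquad\bar e=(e_j,0).$$

*Step 3: certification forces an error along $a$.* Let $H_+$ and $H_-$ be the values of $H$ for $\chi_q=\pm1$, with everything else fixed. We have $\|H_\pm^{-1}\|\le2$ and $\|H_\pm^{-1}-I\|\le2\gamma C_0$. Therefore

$$a^\top(H_+^{-1}-H_-^{-1})\bar e\overset{(a)}{=}\frac{2\gamma}Q\,a^\top H_+^{-1}J(A_{w_q})H_-^{-1}\bar e\overset{(b)}{\ge}\frac{2\gamma}Q(1-6\gamma C_0^2)=\frac\gamma Q.$$

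Here (a) is the resolvent identity, and (b) uses $a^\top J(A_{w_q})\bar e=1$. Thus $|a^\top H^{-1}\bar e|\ge\gamma/(2Q)$ with probability at least $1/2$ over $\chi_q$. On this event, flipping $\omega_j$ changes $\langle a,\theta^\star\rangle$ by at least $2\Delta$, where

$$\Delta=\frac{r\gamma}{4Q}.$$

Given $j$, the group has at most $m$ members with probability at least $1/2$, independently of that event. Condition on both events, on the types, on $j$ and $q$, and on all hidden values except $\omega_j$. The two possible datasets agree outside $U_j$.

Apply (7) with $E=\{\theta:|\langle a,\theta-\theta^\star_+\rangle|\ge\Delta\}$, where $\theta^\star_+$ is the minimizer for $\omega_j=1$. On $E^c$, the error along $a$ exceeds $\Delta$ when $\omega_j=-1$. Averaging gives

$$\Pr\big[|\langle a,\theta_{U_j}-\theta^\star\rangle|\ge\Delta\big]\ge\frac14\cdot\frac1{4e}>0.022.\tag{9}$$

*Step 4: the stored bits say little about $a$.* Let $O$ consist of the types, all signs, the shared randomness and the unlearner's coins. It is independent of $w_1,\dots,w_Q$, and it determines all the requests and deleted records. Let $T$ consist of the central state and the tickets of $U_1,\dots,U_K$. By (8), $T$ has at most $2M$ bits.

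For $i\in[K]$, let $v_i$ be the unit vector along the $y$-part of $\theta_{U_i}-\theta_\emptyset$, or zero if that part vanishes. These vectors are functions of $(O,T)$. So is the set $\mathcal L$ of indices satisfying (5), and $|\mathcal L|<K$.

For a fixed slot $l$, put $\pi_l=\Pr[w_l\in\mathcal L]$. Measuring entropy in bits, Fano's argument gives

$$\mathsf H(w_l\mid O,T)\le1+\pi_l\log_2K+(1-\pi_l)B.$$

Equivalently, $\pi_l(B-\log_2K)\le1+I(w_l;T\mid O)$. The $w_l$ are independent given $O$, so $\sum_lI(w_l;T\mid O)\le2M$. Since $B\ge1000$ and $\log_2K\le B/2$, averaging over $l$ gives

$$\Pr[w_q\in\mathcal L]\le\frac{1+2M/Q}{B/2}\le0.004.\tag{10}$$

*Step 5: the update must be long.* Averaging over $j$, and using (6), $\|A_w\|\le C_0$ and the definition of $\mathcal L$, we obtain

$$\mathbb E\langle a,\theta_\emptyset-\theta^\star\rangle^2\le\frac{C_0^2\alpha^2}K,\qquad\mathbb E\|\theta_{U_j}-\theta_\emptyset\|^2\le4\alpha^2,$$

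$$\mathbb E\big[|\langle A_{w_q}e_j,v_j\rangle|\,\mathbf 1\{w_q\notin\mathcal L\}\big]\le C_0\sqrt{\frac B{Kd}}.$$

Apply Markov's inequality to each of these, with failure probability $0.005$. Together with (10), this shows that, with probability at least $0.981$,

$$|\langle a,\theta_{U_j}-\theta^\star\rangle|\le|\langle a,\theta_\emptyset-\theta^\star\rangle|+\|\theta_{U_j}-\theta_\emptyset\|\,|\langle A_{w_q}e_j,v_j\rangle|\le C\alpha\sqrt{\frac B{Kd}}.$$

The last step uses $B\ge d/2$ to absorb the term $\alpha/\sqrt K$. This event must intersect the event in (9), so $\Delta\le C\alpha\sqrt{B/(Kd)}$. By (8),

$$\alpha^2\ge c\,\frac{r^2Kd}{Q^2B}\ge c'\,r^2d\cdot\frac KM\cdot\frac BM\ge c''\,\frac{r^2d\,\psi}W.$$

This is the third term of $\Phi$. ∎
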